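# Teaching Without Seeing What the Learner Sees: Polynomial Curricula for All VC Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

A teacher chooses which items to show, but rarely knows how the learner will perceive them. We study an offline teacher who knows, approximately, a distribution over the features and the label that each item produces. The teacher never observes what was actually perceived, and the learner must nevertheless master every item. We prove that for every class of VC dimension $d$, a curriculum of $\mathrm{poly}(d/\varepsilon)$ lessons brings a suitable learner within $\varepsilon$ of the target's error on all items simultaneously. The bound does not depend on the number of items, the number of hypotheses or the magnitude of the noise. It requires no smoothness, realizability, feedback or side information. Earlier methods give bounds that are exponential in $d$ or grow with the number of items. The main ingredient is an optimal design theorem for VC classes.

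## 1 Introduction

Machine teaching asks how few examples a helpful teacher needs in order to convey a task [Goldman and Kearns, 1995]. In education, one would like a short curriculum after which the student handles every item on a long syllabus. If teacher and learner see the same noiseless examples, and the learner may be designed for the purpose, this is the sample compression problem of Littlestone and Warmuth [1986]. Cai et al. [2026] recently showed that polynomially many examples in the VC dimension suffice.

In practice, the two parties do not see the same examples. A tutor selects a photograph, but the student decides which features to extract from it. Devidze et al. [2020] studied teaching with an inaccurate feature map and with limited labels. Their guarantees rely on a smoothness condition, scale with the inverse prior weight of the target, and deteriorate exponentially in the feature error.

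### 1.1 Approach and contributions

We ask: *can a teacher who never finds out what the learner perceived still teach the entire syllabus with a curriculum polynomial in the VC dimension?*

Achieving low average error is easy. The difficulty is that the item on which the learner ends up failing may depend on the realized noise, so the teacher cannot anticipate it. Our results are as follows.

- We prove a design theorem (Theorem 1). After a small random perturbation of the target, there is one mixture of items such that accuracy on this mixture forces accuracy on every item, with a loss polynomial in $d$.
- We answer the question affirmatively for every VC class (Theorem 2). The curriculum has $\widetilde O(d^6/\varepsilon^{12})$ lessons and tolerates inverse-polynomial error in the teacher's noise model. It also generalizes to items unknown to the teacher (Corollary 1).
- We show that the conclusion fails for Bayesian learners with an arbitrary fixed prior. It also fails if the teacher knows only that the features are close to their estimates (Theorem 3).

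We do not claim that our exponents are tight or that our procedures are computationally efficient. In the noiseless special case the bound of Cai et al. is smaller, and the linear compression conjecture remains open.

### 1.2 Related work on robust teaching and compression

Boosting [Freund, 1995] compresses $m$ examples to $O(d\log m)$. Moran and Yehudayoff [2016] obtain $2^{O(d)}$ by combining the minimax theorem with sampling. Their argument needs only independent samples, so it adapts to our setting and gives about $d\cdot\min\{\log m,2^d\}$ lessons at constant accuracy. The $O(d^2\log^2 d)$ scheme of Cai et al. [2026] selects examples by simulating the learner on the exact examples selected before. Our teacher cannot do this.

Black-box teachers [Liu et al., 2018; Dasgupta et al., 2019] compensate for missing knowledge by querying the learner. Multi-distribution learning [Blum et al., 2017; Haghtalab et al., 2022] also seeks accuracy on many distributions at once. There nobody points out which distributions matter, and the sample size grows with their number.

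From Cai et al. we take the plan of repeatedly increasing the entropy of a distribution over hypotheses at a small cost in error, using linear programming duality. We replace their ordering of the class by a merge-and-reduce argument, a device familiar from computational geometry [Matoušek, 1995], combined with the sampling step of Moran and Yehudayoff. Theorem 1 is related in spirit to optimal design [Kiefer and Wolfowitz, 1960] and to honest definitions in model theory [Chernikov and Simon, 2015].

## 2 Problem Formulation

### 2.1 Task and representation

Let $\mathcal X$ be a finite feature space and let $\mathcal H\subseteq\{-1,+1\}^{\mathcal X}$ have VC dimension at most $d$, where $d\ge1$. The syllabus consists of $m$ *items*. Each time item $i$ is shown, the learner perceives an independent pair $(x,y)$ drawn from a law $D_i$ on $\mathcal X\times\{-1,+1\}$. One such showing is a *lesson*. The laws are arbitrary. Define

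$$\mathrm{err}_i(h)=\Pr_{D_i}[h(x)\ne y],\qquad \rho_i(g,h)=\Pr_{D_i}[g(x)\ne h(x)].$$

Each $\rho_i$ is a pseudometric, and $|\mathrm{err}_i(g)-\mathrm{err}_i(h)|\le\rho_i(g,h)$. For $u\in\mathbb R_{\ge0}^m$, write $|u|=\sum_iu_i$ and $\rho_u=\sum_iu_i\rho_i$.

For a function $f$ on $\mathcal H$ and a distribution $p$ over $\mathcal H$, write $f(p)=\mathbb E_{h\sim p}f(h)$. The *target* is any distribution $p_0$ over $\mathcal H$, for example a single hypothesis. The notation $\widetilde O,\widetilde\Omega$ hides polylogarithmic factors in $d$ and the accuracy parameter.

### 2.2 Learner model

A learner maps a sequence of perceived pairs to a distribution $\hat p$ over $\mathcal H$, and predicts with a hypothesis drawn from $\hat p$. It knows $\mathcal H$, $d$, and the desired accuracy and confidence. It is not told the target, the laws, the number of items, or which items were shown.

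The learner of Devidze et al. [2020] is one example. It starts with a prior and multiplies the weight of a hypothesis by $1-\eta$ for each mistake. As in sample compression, we allow the learning rule to be chosen for the class, before the teaching task is known.

### 2.3 A teacher with perfect knowledge

Suppose each $D_i$ is a point mass labeled by the target. If $\mathrm{err}_i(\hat p)<1/2$ for all $i$, then the majority vote of $\hat p$ labels every item correctly. In this case a short curriculum is a sample compression of the syllabus.

### 2.4 A teacher with imperfect knowledge

**Definition 1 ($\delta$-imperfect).** A teacher is $\delta$-imperfect if it knows $\mathcal H$, $p_0$, and laws $\widetilde D_1,\dots,\widetilde D_m$ whose errors and distances satisfy

$$|\widetilde{\mathrm{err}}_i(h)-\mathrm{err}_i(h)|\le\delta,\qquad|\widetilde\rho_i(g,h)-\rho_i(g,h)|\le\delta\qquad\text{for all }i,g,h.$$

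It selects a sequence of items in advance, possibly at random, and observes nothing afterwards.

Even when $\delta=0$, the teacher does not know the learner's input. By uniform convergence, a $\delta$-imperfect model can be estimated from $O((d+\log m)/\delta^2)$ past observations of each item.

**Definition 2 ($\varepsilon$-successful).** Teaching is $\varepsilon$-successful if $\mathrm{err}_i(\hat p)\le\mathrm{err}_i(p_0)+\varepsilon$ for all items $i$ simultaneously.

## 3 Imperfect Knowledge about Perception

### 3.1 One mixture that controls every item

We would like a mixture $\mu$ of items such that any hypothesis close to the target under $\mu$ is close to it on every item. This is impossible in general. Consider the all-negative target in the class of sets of size at most one, with $m$ noiseless items. Some item has $\mu$-weight at most $1/m$, and its singleton is a counterexample. A small random perturbation of the target removes the obstacle.

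**Theorem 1.** *For every $d$ and $\gamma\in(0,1/2]$ there is a number $U=\widetilde O(d^3/\gamma^2)$ with the following property. For any class of VC dimension at most $d$, any items and any target $p_0$, there are a probability vector $\mu$ and jointly distributed hypotheses $h_0\sim p_0$ and $h$ such that, for every item $i$:*

1. $\mathbb E\,\rho_i(h_0,h)\le\gamma$;
2. $\mathbb E\,\max\{\rho_i(g,h):g\in\mathcal H,\ \rho_\mu(g,h)\le1/U\}\le\gamma$.

All proofs appear in the Appendix.

### 3.2 Noise in features and labels

Theorem 1 provides a distribution over hypotheses whose entire neighborhoods perform well. The learner must find such a distribution from noisy data, although it never sees most items.

Our learner judges each hypothesis by its worst neighbors, and spreads its weight widely among those that pass this test. For a pseudometric $\sigma$ on $\mathcal H$, we measure spread by the rate-distortion functional

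$$R[\sigma](p)=\min\big\{I(h;g)+\mathbb E\,\sigma(h,g)\big\}.$$

The minimum ranges over joint laws on $\mathcal H\times\mathcal H$ with $h\sim p$, and $I$ denotes mutual information in nats.

**The learner.** Its parameters $U,\lambda,n_1,n_2,n_3$ depend only on $d$, the accuracy and the confidence.

1. Let $\hat\sigma(g,h)$ be $U$ times the fraction of the first $n_1$ lessons on which $g$ and $h$ disagree.
2. Divide the remaining lessons into $n_2$ blocks of length $n_3$. With $\widehat{\mathrm{err}}_s$ the empirical error on block $s$, set
$$\hat V_s(h)=\max_{g\in\mathcal H}\big\{\widehat{\mathrm{err}}_s(g)-\hat\sigma(g,h)\big\}.$$
3. Output any maximizer $\hat p$ of
$$\hat F(p)=R[\lambda\hat\sigma](p)-\frac{\lambda}{n_2}\sum_{s=1}^{n_2}\hat V_s(p).$$

**Theorem 2.** *Fix $d\ge1$ and $\varepsilon,\beta\in(0,1/2]$. There are parameters for this learner and numbers*

$$k=\widetilde O\big(d^6\varepsilon^{-12}\log(1/\beta)\big),\qquad \delta=\widetilde\Omega(\varepsilon^5/d^4)$$

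*with the following property. For every class of VC dimension at most $d$, every syllabus and every target, a $\delta$-imperfect teacher has a curriculum of $k$ lessons that is $\varepsilon$-successful with probability at least $1-\beta$.*

Here $\delta$ restricts only the inaccuracy of the teacher's model. The noise itself is unrestricted. The proof shows that all near-maximizers of the learner's objective perform well on all items, so the teacher need not predict which one will be chosen.

### 3.3 Limited knowledge of the syllabus

Suppose now that the teacher knows only $m$ items, drawn independently from a population. Say that a fixed curriculum *covers* an item if, with probability at least $1-\beta$, the learner's error on that item exceeds the target's by at most $\varepsilon$.

**Corollary 1.** *Fix the target before drawing the items. Suppose that $m>k$ and that the laws of the drawn items are known exactly. With probability at least $1-\beta$ over the draw, the teacher can select $k$ lessons from these items that cover all but a fraction*

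$$\frac{k\ln m+\ln(1/\beta)}{m-k}$$

*of the population.*

## 4 Limits of the Guarantee

Theorem 2 uses a particular learner and approximate knowledge of the noise laws. Two simple examples explain these requirements.

**Theorem 3.** *For every $k\ge1$, the following hold for realizable problems with $d=1$.*

1. *For every $\eta\in(0,1]$ there are a noiseless syllabus and a prior of full support such that, after any $k$ lessons, the multiplicative learner of Section 2.2 has error at least $1/2$ on some item.*
2. *For every $\Delta>0$, suppose an offline teacher knows each item's label exactly and its real-valued feature only up to $\Delta$. For any such teacher using $k$ lessons and any learner, there is a problem on which, with probability at least $1/4$, some item has error at least $1/2$.*

## 5 Conclusions

A teacher need not know what the learner perceives. An approximate model of the noise suffices to teach an arbitrarily large syllabus with polynomially many lessons in the VC dimension. The optimal exponents remain open. So does the question of whether a polynomial curriculum can tolerate a model error $\delta$ that is independent of $d$.

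## A Tools

We use three published facts. Throughout, $C,C_1,C_2,C_3$ are sufficiently large absolute constants.

**Fact 1** [Haussler, 1995]. For any distribution on $\mathcal X$ and any $r\in(0,1]$, a subset of $\mathcal H$ whose pairwise disagreement probabilities are at least $r$ has size at most $e(d+1)(2e/r)^d\le(30/r)^d$.

**Fact 2** [Assouad, 1983, with Sauer's lemma]. For $g_1,\dots,g_N\in\mathcal H$, the vector $(g_1(x),\dots,g_N(x))$ takes at most $(N+1)^{2^{d+1}}$ values as $x$ varies.

**Fact 3** [Li et al., 2001]. Let a family of sets have VC dimension at most $v$, and let $\kappa,r,\beta\in(0,1/2]$. Draw at least $C(v\ln(1/r)+\ln(1/\beta))/(\kappa^2r)$ independent samples from $P$. With probability at least $1-\beta$, their empirical measure satisfies $|\hat P(A)-P(A)|\le\kappa(P(A)+r)$ for every $A$ in the family.

The error sets of $\mathcal H$ and its pairwise disagreement sets both have VC dimension $O(d)$.

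The function $R[\sigma]$ is nonnegative. It is also continuous, being the minimum of a jointly continuous function over the compact set of channels from $h$ to $g$. We abbreviate $R_u=R[\rho_u]$.

**Lemma 1.**

*(a) If $|u|\le M$ and $M\ge1$, then $R_u(p)\le1+d\ln(30M)$.*

*(b) Let $b$ be a random index, let $h\sim p_b$ given $b$, and let $\bar p$ be the law of $h$. Generate $g$ from $h$ by an optimal channel for $R[\sigma](\bar p)$. Then*

$$R[\sigma](\bar p)\ge I(b;g)+\mathbb E_b\,R[\sigma](p_b).$$

*In particular,* $R[\sigma]$ *is concave.*

*(c) Let $y,z\in\mathbb R^m_{\ge0}$. Let $(h^0,h^1)$ be jointly distributed, with $h^0\sim p$ and $\Pr[h^0\ne h^1]=\alpha$. Suppose that $\rho_y(h^0,h^1)\le1/4$ and $\rho_z(h^0,h^1)\ge1$ whenever $h^0\neq h^1$. If $p'$ is the law of $h^b$ for an independent fair bit $b$, then*

$$R_{y+z}(p')\ge R_y(p)+\alpha/4.$$

*Proof.* (a) If $|u|<1$, take $g$ constant. Otherwise take a maximal set with pairwise $\rho_u$-distances at least one, and let $g$ be its closest member to $h$. Fact 1 bounds the entropy of $g$, and the distortion is at most one.

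(b) Since $b\to h\to g$ is a Markov chain, $I(h;g)=I(b;g)+I(h;g\mid b)$. Apply the definition of $R[\sigma]$ conditionally on $b$.

(c) Generate $g$ from $h^b$ by an optimal channel for $R_{y+z}(p')$, and put $W=(h^0,h^1)$. Then

$$I(h^b;g)=I(W,b;g)\ge I(h^0;g)+I(b;g\mid W).$$

The triangle inequality gives $\mathbb E\rho_y(h^b,g)\ge\mathbb E\rho_y(h^0,g)-\alpha/8$. Hence

$$R_{y+z}(p')\ge R_y(p)-\alpha/8+I(b;g\mid W)+\mathbb E\rho_z(h^b,g).$$

Apply the Gibbs variational inequality to the law of $b$ given $(W,g)$. The last two terms sum to at least

$$\mathbb E\left[-\ln\frac{e^{-\rho_z(h^0,g)}+e^{-\rho_z(h^1,g)}}2\right].$$

The integrand is nonnegative. When $h^0\ne h^1$, the two distances sum to at least one. Since $e^{-a}+e^{-a'}\le1+e^{-a-a'}$ for $a,a'\ge0$, the integrand is then at least $\ln(2/(1+e^{-1}))>3/8$. ∎

## B Proof of Theorem 1

Call a pair $(p,u)$ *rigid* if, for every item $i$,

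$$\mathbb E_{h\sim p}\max\{\rho_i(g,h):\rho_u(g,h)\le1\}\le\gamma.$$

We show that if rigidity is out of reach, then $p$ can be split as in Lemma 1(c) while changing very little on every item.

For a parameter $K\ge4/\gamma$, define

$$\Lambda=8K/\gamma,\qquad L=\lceil C_1(d+\ln\Lambda)\rceil,\qquad \alpha=\frac{\gamma}{8L}.$$

**Lemma 2.** *Fix $p$ and $y\in\mathbb R_{\ge0}^m$. Suppose that there is no probability vector $\mu$ for which $(p,4y+\Lambda\mu)$ is rigid. Then there are $z$ with $|z|\le K$ and a pair $(h^0,h^1)$ satisfying the assumptions of Lemma 1(c), such that*

$$\mathbb E\rho_j(h^0,h^1)\le4\alpha/K\qquad\text{for every item }j.$$

*Proof.* Define a *deviation* to be a map $a:\mathcal H\to\mathcal H$, together with an item $i(a)$, such that

$$\rho_y(a(h),h)\le\tfrac14\ \text{ for all }h,\qquad \Pr_{h\sim p}\big[\rho_{i(a)}(a(h),h)\ge\gamma/2\big]\ge\gamma/2.\tag{1}$$

Write $M(a,j)=\mathbb E_{h\sim p}\,\rho_j(a(h),h)$.

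**Step 1: deviations that are small on average.** Fix $\mu$, and let $i$ be an item on which rigidity fails. Let $a(h)$ attain the maximum in the definition of rigidity. Then $M(a,i)>\gamma$, which gives the probability bound in (1) because $\rho_i\le1$. Moreover, $\rho_y(a(h),h)\le1/4$ and $\rho_\mu(a(h),h)\le1/\Lambda$ for all $h$.

Thus every $\mu$ admits a deviation with $\sum_j\mu_jM(a,j)\le1/\Lambda$. By the minimax theorem, some distribution over deviations satisfies $\mathbb E_aM(a,j)\le1/\Lambda$ for all $j$.

Draw $N=2^L$ independent deviations $a_1,\dots,a_N$ from this distribution, and set

$$\Gamma(h,x)=\frac1N\sum_{t=1}^N\mathbf 1[a_t(h)(x)\ne h(x)]-\Pr_a[a(h)(x)\ne h(x)].$$

Fix $h$. By Fact 2, the vector of these $N$ indicators takes at most $2(N+1)^{2^{d+1}}$ values as $x$ varies. Symmetrization and the Rademacher bound for finite classes give

$$\mathbb E\max_x\Gamma(h,x)\le2\sqrt{\frac{2\big(\ln2+2^{d+1}\ln(N+1)\big)}N}\le\frac1\Lambda,$$

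by the choice of $L$. For every $j$, the difference $\frac1N\sum_tM(a_t,j)-\mathbb E_aM(a,j)$ is at most $\mathbb E_{h\sim p}\max_x\Gamma(h,x)$. We may therefore fix $a_1,\dots,a_N$ such that

$$\frac1N\sum_{t=1}^NM(a_t,j)\le\frac2\Lambda\qquad\text{for all }j.\tag{2}$$

**Step 2: split or reduce.** Say that $z\in\mathbb R^m_{\ge0}$ *detects* $(t,h)$ if $\rho_z(a_t(h),h)\ge1$. For $|z|\le K$, consider the following linear program, with a variable $\pi(t,h)\ge0$ for each pair detected by $z$:

$$\begin{aligned}\text{maximize }&\sum_{t,h}\pi(t,h)\\ \text{subject to }&\sum_t\pi(t,h)\le p(h)&&\text{for all }h,\\ &\sum_{t,h}\pi(t,h)\,\rho_j(a_t(h),h)\le4\alpha/K&&\text{for all }j.\end{aligned}$$

If its value is at least $\alpha$, scale a solution to have total mass $\alpha$. Draw $h^0=h\sim p$. Set $h^1=a_t(h)$ with probability $\pi(t,h)/p(h)$, and set $h^1=h$ with the remaining probability. This pair proves the lemma.

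Assume, then, that the value is below $\alpha$ for every $z$ with $|z|\le K$. For each such $z$, duality provides $\theta:\mathcal H\to\mathbb R_{\ge0}$ and $w\in\mathbb R_{\ge0}^m$ with

$$\theta(p)+\frac{4\alpha}K|w|<\alpha,\qquad \theta(h)+\rho_w(a_t(h),h)\ge1\ \text{ for all pairs detected by }z.$$

In particular, $|2w|<K/2$ and $\Pr_{h\sim p}[\theta(h)>1/2]<2\alpha$. If $z$ detects $(t,h)$ and $\theta(h)\le1/2$, then $2w$ also detects $(t,h)$. We have obtained the following reduction rule.

> Any vector of mass at most $K$ can be replaced by one of mass at most $K/2$ that still detects all its pairs $(t,h)$, except for $h$ in a set of $p$-measure at most $2\alpha$.

**Step 3: merging.** Take a complete binary tree of depth $L$ with leaves $1,\dots,N$. At leaf $t$, place the vector with weight $2/\gamma\le K/2$ on item $i(a_t)$. By (1), it detects $(t,h)$ for a set of hypotheses $h$ of measure at least $\gamma/2$.

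At each internal node, add the vectors of the two children and apply the reduction rule. Let $z$ be the vector at the root. Each leaf passes through $L$ reductions. Hence, for every $t$, the vector $z$ detects $(t,h)$ on a set of measure at least $\gamma/2-2\alpha L=\gamma/4$. Together with (2), this gives

$$\frac\gamma4\le\frac1N\sum_t\mathbb E_{h\sim p}\,\rho_z(a_t(h),h)\le\frac{2|z|}\Lambda\le\frac K\Lambda=\frac\gamma8,$$

a contradiction. ∎

*Proof of Theorem 1.* Put

$$B=C_2\,d\ln(2d/\gamma),\qquad K=8B/\gamma,\qquad S=\lceil4B/\alpha\rceil.$$

The product $SK$ is bounded by a fixed polynomial in $B/\gamma$. For large enough $C_2$, therefore,

$$1+d\ln(30SK)<B.\tag{3}$$

Start with $p=p_0$ and $y=0$. As long as Lemma 2 applies, replace $(p,y)$ by $(p',y+z)$, with $p'$ as in Lemma 1(c). After $s$ rounds,

$$|y|\le sK,\qquad R_y(p)\ge s\alpha/4.$$

By (3) and Lemma 1(a), the process stops after some $s<S$ rounds. In particular, $s<4B/\alpha$.

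Each round moves the hypothesis by at most $2\alpha/K$ in expected $\rho_i$-distance, for every $i$. Composing these moves couples $h_0\sim p_0$ with $h\sim p$ so that

$$\mathbb E\rho_i(h_0,h)\le2s\alpha/K\le\gamma.$$

This is the first claim.

At termination, $(p,u)$ is rigid for some $u=4y+\Lambda\mu'$, and

$$0<|u|\le U:=16BK/\alpha+\Lambda=\widetilde O(d^3/\gamma^2).$$

Take $\mu=u/|u|$. Then $\rho_\mu(g,h)\le1/U$ implies $\rho_u(g,h)\le1$, which gives the second claim. ∎

## C Proof of Theorem 2

Set $\gamma=\varepsilon/7$ and take $U$ from Theorem 1. Define

$$\lambda=\frac{C_3\,d\ln(2d/\gamma)}\gamma,\qquad\kappa=\frac{\gamma^2}{24\lambda},\qquad\delta=\frac\kappa{4U}.$$

The teacher applies Theorem 1 to its model $\widetilde D_1,\dots,\widetilde D_m$. Let $\mu$ be the resulting mixture and let $p_1$ be the law of $h$. Put

$$\sigma=U\widetilde\rho_\mu,\qquad R=R[\lambda\sigma],\qquad c_i=\widetilde{\mathrm{err}}_i(p_0).$$

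Lemma 1(a) and the choice of $\lambda$ give

$$0\le R(p)\le\gamma\lambda\qquad\text{for all }p.\tag{4}$$

Define

$$V_i(h)=\max_g\{\widetilde{\mathrm{err}}_i(g)-\sigma(g,h)\}.$$

Then $\widetilde{\mathrm{err}}_i(h)\le V_i(h)\le1$, and $V_i$ is $1$-Lipschitz with respect to $\sigma$. Any maximizing $g$ has $\sigma(g,h)\le1$, since the maximum is nonnegative. The two claims of Theorem 1 therefore give

$$V_i(p_1)\le c_i+2\gamma\qquad\text{for all }i.\tag{5}$$

**Step 1: an ideal objective.** The function

$$R(p)-\lambda\sum_i\nu_i\big(V_i(p)-c_i\big)$$

is continuous, concave in $p$, and affine in the probability vector $\nu$. Let $(p^*,\nu)$ be a saddle point, with $p$ maximizing and $\nu$ minimizing. Comparing $p^*$ with $p_1$ and using (4) and (5), we obtain

$$V_i(p^*)\le c_i+3\gamma\qquad\text{for all }i.\tag{6}$$

Moreover, $p^*$ maximizes $F(p)=R(p)-\lambda\sum_i\nu_iV_i(p)$.

**Step 2: every near-maximizer is good.** Suppose that $F(p)\ge F(p^*)-\gamma^2$. Let a fair bit $b$ decide whether $h$ is drawn from $p$ or from $p^*$. Put $\bar p=(p+p^*)/2$, and generate $g$ by an optimal channel for $R(\bar p)$. By Lemma 1(b),

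$$F(p^*)\ge F(\bar p)\ge I(b;g)+\tfrac12\big(F(p)+F(p^*)\big).$$

Thus $I(b;g)\le\gamma^2/2$. By Pinsker's inequality, the two conditional laws of $g$ are within total variation distance $\gamma$.

By (4), $\mathbb E\sigma(h,g)\le\gamma$. Since $V_i$ is $1$-Lipschitz and takes values in $[0,1]$,

$$V_i(p)-V_i(p^*)\le\mathbb E[\sigma(h,g)\mid b=0]+\gamma+\mathbb E[\sigma(h,g)\mid b=1]\le3\gamma.$$

Combining this with (6),

$$\widetilde{\mathrm{err}}_i(p)\le c_i+6\gamma\qquad\text{for all }i.\tag{7}$$

**Step 3: the curriculum.** The teacher first shows

$$n_1=\big\lceil CU\kappa^{-2}\big(d\ln U+\ln(2/\beta)\big)\big\rceil$$

items drawn independently from $\mu$. Apply Fact 3 with $r=1/U$ and accuracy $\kappa/2$. With probability at least $1-\beta/2$, we have $|\hat\sigma-U\rho_\mu|\le\frac\kappa2(U\rho_\mu+1)$ on all pairs. Since $|U\rho_\mu-\sigma|\le U\delta=\kappa/4$, it follows that

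$$|\hat\sigma-\sigma|\le\kappa(\sigma+1),\qquad\text{and hence}\qquad|\hat\sigma-\sigma|\le2\kappa(\hat\sigma+1).\tag{8}$$

Next, Fact 1 gives a $\kappa$-cover of $(\mathcal H,\sigma)$ of size at most $(30U/\kappa)^d$. Put

$$n_2=\big\lceil\kappa^{-2}\big(1+d\ln(30U/\kappa)\big)\big\rceil.$$

Apply Hoeffding's inequality and a union bound over the cover to $n_2$ draws from $\nu$, and then use the Lipschitz property. This shows that there are items $i_1,\dots,i_{n_2}$ with

$$\Big|\frac1{n_2}\sum_sV_{i_s}(h)-\sum_i\nu_iV_i(h)\Big|\le3\kappa\qquad\text{for all }h.\tag{9}$$

The teacher can find these items from its model. In block $s$ it shows item $i_s$ exactly

$$n_3=\big\lceil C\kappa^{-2}\big(d+\ln(2n_2/\beta)\big)\big\rceil$$

times. By Fact 3 with $r=1/2$, a union bound, and $\delta\le\kappa/4$, with probability at least $1-\beta/2$,

$$|\widehat{\mathrm{err}}_s(g)-\widetilde{\mathrm{err}}_{i_s}(g)|\le\kappa\qquad\text{for all }s,g.\tag{10}$$

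**Step 4: the learner finds a near-maximizer.** Assume (8) and (10).

A maximizer in the definition of $V_{i_s}(h)$ has $\sigma(g,h)\le1$. Substituting it into $\hat V_s(h)$ gives $\hat V_s\ge V_{i_s}-3\kappa$. Likewise, a maximizer for $\hat V_s(h)$ has $\hat\sigma(g,h)\le1$, which gives $V_{i_s}\ge\hat V_s-5\kappa$. Together with (9), the loss terms of $F$ and $\hat F$ differ by at most $8\kappa\lambda$.

Write $\hat R=R[\lambda\hat\sigma]$. An optimal channel for $R(p)$ has $\mathbb E\sigma\le1$ by (4), so (8) gives

$$\hat R(p)\le R(p)+2\kappa\lambda\le\lambda.$$

An optimal channel for $\hat R(p)$ therefore has $\mathbb E\hat\sigma\le1$, and (8) gives $R(p)\le\hat R(p)+4\kappa\lambda$.

Thus $|\hat F-F|\le12\kappa\lambda=\gamma^2/2$ everywhere. Every maximizer $\hat p$ of $\hat F$ consequently satisfies $F(\hat p)\ge F(p^*)-\gamma^2$. By (7) and Definition 1, for every item $i$,

$$\mathrm{err}_i(\hat p)\le\mathrm{err}_i(p_0)+6\gamma+2\delta\le\mathrm{err}_i(p_0)+\varepsilon.$$

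Finally, $U=\widetilde O(d^3/\varepsilon^2)$ and $1/\kappa=\widetilde O(d/\varepsilon^3)$. These give the stated bounds on $\delta$ and on $k=n_1+n_2n_3$. ∎

## D Proof of Corollary 1

The teacher's model is exact, so by averaging it can fix its random choices in Theorem 2. The resulting curriculum covers all $m$ drawn items.

Fix a sequence of indices in $\{1,\dots,m\}^k$ and condition on the items with those indices. This determines the curriculum and the set of items it covers. Suppose that the uncovered set has population mass greater than $\tau$. At least $m-k$ other items were drawn independently, and they are all covered with probability at most $e^{-\tau(m-k)}$.

Take $\tau=(k\ln m+\ln(1/\beta))/(m-k)$. A union bound over the $m^k$ sequences completes the proof. ∎

## E Proof of Theorem 3

**First part.** Take $m=k+1$ noiseless, negatively labeled items $x_1,\dots,x_m$. For $j\le m$, let $h_j$ be positive only on $x_j$. Let the target $h_{m+1}$ be negative everywhere. Give $h_j$ prior weight proportional to $r^j$.

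If $\eta<1$, choose $r=(1-\eta)^k/2$. After any $k$ lessons, $h_1$ has weight at least $r(1-\eta)^k=2r^2$. All other hypotheses together have weight at most $r^2/(1-r)\le2r^2$. The error on $x_1$ is therefore at least $1/2$.

If $\eta=1$, choose $r=1/2$, and let $x_j$ be the first item not shown. Then $h_j$ holds at least half of the surviving weight, so the error on $x_j$ is at least $1/2$.

**Second part.** Let $\mathcal X=\{-\Delta,0,\Delta\}$. Let $\mathcal H$ consist of the two functions that are negative at $-\Delta$ and positive at $\Delta$. According to the teacher's estimates, there are $2k$ negative items at $-\Delta$ and $2k$ positive items at $\Delta$.

Independently choose a uniform negative item $J_-$, a uniform positive item $J_+$, and a fair sign $s$. In the true problem, item $J_s$ has feature $0$, and all other estimates are exact. The target is the hypothesis with value $s$ at $0$. The teacher's information does not depend on these choices.

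With probability at least $1/2$, neither $J_-$ nor $J_+$ is shown. On this event the learner's input is independent of $s$. Its error on $J_s$ is then at least $1/2$ with conditional probability at least $1/2$. Averaging over $J_-$, $J_+$ and $s$ yields a fixed problem on which this happens with probability at least $1/4$. ∎
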